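# Coded Storage in Distributed Computing: The Storage-Computation-Communication Tradeoff When Computation Is Counted in Bits Read

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a MapReduce-like system of $K$ nodes in which the files may be encoded before the job is known. A job applies the same arbitrary map functions to every file. Computation is measured by the number of stored bits that are read, at positions depending only on the job. Files are much longer than intermediate values, and neither the number of files nor local arithmetic is limited. We prove that storage space $r$ and computation load $c$ suffice for all jobs if and only if $1/r+1/c\le1$, and that the optimal communication load is zero if and only if $K/r+1/c\le1$. In between, we determine it within a factor of 4, by bounds whose ratio tends to 1 as $c\to1$. In particular, communication load $1/(r-1)$ is achieved with $c=r/(r-1)$. With uncoded storage and $r\le K/2$, the tradeoff of Yan, Yang, and Wigger requires $c$ of order $r$ for that load. For one node with a helper, we obtain the exact tradeoff.

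## I. Introduction

In a MapReduce system [1], node $k\in\{1,\dots,K\}$ evaluates an output function of $N$ files,

$$\phi_k(w_1,\dots,w_N)=h_k\big(g_k(w_1),\dots,g_k(w_N)\big).\tag{1}$$

The nodes first obtain *intermediate values* (IVAs) from their stored data (*map*). They then exchange messages until node $k$ knows all the IVAs $g_k(w_n)$ (*shuffle*), and finally apply $h_k$ (*reduce*).

Li *et al.* [2] showed that when each file is stored at $r$ nodes, coded multicasting divides the communication load $L$ by $r$. Their scheme is known as *coded distributed computing* (CDC). Ezzeldin *et al.* [3] pointed out that a node need not compute every IVA of its files. Yan, Yang, and Wigger [4], [5] treated the storage space $r$ and the computation load $c$, the average number of times an IVA is computed, as separate resources. They determined the optimal tradeoff, which for $r<K$ satisfies

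$$L\ge\frac{(1-r/K)^2}{c-r/K}.\tag{2}$$

For $r\ll K$, this says that dividing the communication by some factor multiplies the computation by about the same factor. Related works allow stragglers [6], or shorten the messages by using linear dependencies among the IVAs [7].

The bound (2) is proved for nodes that store plain copies of files. Since data is stored once and used by many jobs, one may ask whether storage that is *encoded in advance, without knowledge of the job*, can replace the redundant computation.

This question needs a measure of computation that applies to encoded data. We count the stored bits that the nodes read, as in the cell-probe model [8]. The two measures agree for *projection jobs*, in which a file is a list of fields and each map function returns a different field. With uncoded storage, computing an IVA of such a job means reading it, so (2) holds under either measure.

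We show that coded storage removes the conflict expressed by (2). For long files and sufficiently many of them, one encoding lets every job run with

$$c=1+\frac1{r-1},\qquad L=\frac1{r-1}.$$

This computation load is exactly the smallest possible at storage space $r$. For $r\le K/2$, no amount of further reading lowers $L$ by more than a constant factor. We characterize the whole tradeoff within a constant factor, and its two boundary curves exactly.

These are information-theoretic results. Our decoders do a great deal of arithmetic, and we do not reduce the number of evaluations of the map functions. The number of files in our constructions can be exponential in the number of jobs to be served.

Our storage code is the caching scheme of Maddah-Ali and Niesen [9] with its roles changed. Its users are the possible jobs, its delivery signals are stored, and its cache contents are read when a job arrives. A similar structure gives zigzag codes their optimal access [10]. Storing sums while transmitting uncoded pieces is familiar from coded cache placement [11], [12].

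For a single storage device, Nayak, Ramaswamy, and Rose [13] formulated the tradeoff between stored and retrieved bits for queries that select among correlated sources. Ramkumar, Raviv, and Tamo [14] studied it for linear queries, encoding each data point separately. Over a fixed finite field, that version is a covering-radius problem, and constant storage overhead forces a constant fraction of each data point to be read. With joint encoding, a constant number of bits per output bit suffices, and Theorem 3 finds the constant. The main technical step is the converse (Lemma 3), which holds for nonlinear codes and for any number of files.

*Notations:* We write $[n]=\{1,\dots,n\}$ and use calligraphic letters for sets. Logarithms are binary, and sums of bit strings are over $\mathbb F_2$. For a vector $Y$, we write $Y_{\mathcal A}$ for its entries with indices in $\mathcal A$.

## II. System Model

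There are $K\ge2$ nodes and $N$ files $w_1,\dots,w_N\in\mathbb F_2^F$. A *job* is a tuple $g=(g_1,\dots,g_K)$ of functions $g_k:\mathbb F_2^F\to\mathbb F_2^T$. It is *linear* if every $g_k$ is linear. A scheme must serve every job, for all values of the files. It has four phases.

**1) Storage Phase:** Node $k$ stores a string $Z_k\in\mathbb F_2^{S_k}$. This is an arbitrary function of all the files, and does not depend on the job.

**Definition 1** (Storage Space). The storage space is
$$r\triangleq\frac{\sum_kS_k}{NF}.$$

**2) Map Phase:** The job is announced to all nodes. Node $k$ reads the bits of $Z_k$ in a set of positions $\mathcal A_k(g)\subseteq[S_k]$. Denote these bits by $C_k$.

**Definition 2** (Computation Load). The computation load is
$$c\triangleq\max_g\frac{\sum_k|\mathcal A_k(g)|}{NKT}.$$

**3) Shuffle Phase:** The nodes multicast messages over error-free links, in any number of rounds. The order and lengths of the messages depend only on the job. A message of node $k$ is a function of the job, $C_k$, and the earlier messages. Node $k$ sends $l_k(g)$ bits in total.

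**Definition 3** (Communication Load). The communication load is
$$L\triangleq\max_g\frac{\sum_kl_k(g)}{NKT}.$$

**4) Reduce Phase:** From the job, $C_k$, and the messages, node $k$ recovers $g_k(w_1),\dots,g_k(w_N)$ and evaluates (1).

**Definition 4.** A triple $(r,c,L)$ is *achievable* if, for every $\epsilon>0$, there are $F,T,N$ with $F/T\ge1/\epsilon$ and a scheme whose three loads are at most $r+\epsilon$, $c+\epsilon$, and $L+\epsilon$. We let $L^*(r,c)$ be the infimum of the $L$ for which $(r,c,L)$ is achievable.

Our constructions work for every $T$ and all sufficiently large $F/T$. Since reading has a cost, the cases $r>K$ and $c>r$ are both meaningful.

## III. Main Result

For $r,c>0$, define

$$\tau\triangleq r\Big(1-\frac1c\Big),\qquad \Lambda\triangleq\frac{K-\tau}{(K-1)\,r}.$$

**Theorem 1.** *In the model of Section II, the following hold.*

1. *If $\tau<1$, no triple $(r,c,L)$ is achievable.*
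2. *If $\tau\ge K$, then $L^*(r,c)=0$.*
3. *If $1\le\tau<K$, then*
$$\frac{\Lambda}{\big(1+\sqrt{1-1/c}\,\big)^2}\le L^*(r,c)\le\min\{c,4\}\,\Lambda.\tag{3}$$
4. *If $\tau=1$, then*
$$\frac1{r+\frac1{K-1}}\le L^*(r,c)\le\frac1{r-1}.\tag{4}$$

*Part 1 and the lower bounds hold even if only linear jobs must be served.*

*Proof:* Achievability is proved in Section IV and the converse in Section V. ∎

The theorem describes the tradeoff surface as follows.

1. The curve $1/r+1/c=1$, where $\tau=1$, is the exact boundary of feasibility. It gives the least computation load for each $r>1$.
2. The curve $K/r+1/c=1$, where $\tau=K$, is the exact boundary of the region with zero communication load.
3. Between the curves, $\Lambda/4\le L^*(r,c)\le4\Lambda$, where
$$\Lambda=\frac K{K-1}\Big(\frac1r-\frac1K+\frac1{Kc}\Big).$$
The computation load enters through $1/(Kc)$, whereas (2) is of order $1/c$ for $r\le K/2$. As $c\to1$, the ratio of the bounds in (3) tends to 1, uniformly in $K$ and $r$.

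For example, let $K=1000$, $r=21$, and $c=1.05$. Then (4) gives $0.047\le L^*\le0.05$. With uncoded storage, (2) gives $L\ge0.93$ already for projection jobs, and $L=0.05$ requires $c\ge19$.

The next result shows that the CDC load itself needs only a bounded computation load, given slightly more storage.

**Theorem 2.** *In the model of Section II, for every $t\in[K]$ and $\beta>0$, the triple*
$$\Big((1+\beta)t,\ \ \frac32\Big(1+\frac1\beta\Big),\ \ \frac1t-\frac1K\Big)$$
*is achievable by schemes in which a node uses at most $T$ received bits per IVA that it needs.*

For comparison, the same communication load at uncoded storage space $t<K$ requires $c=t/K+(1-t/K)t$ [4].

For one node, the tradeoff can be found exactly at every ratio of file length to IVA length. Suppose that the node stores $\sigma NT$ bits and must recover $g(w_1),\dots,g(w_N)$, for any $g:\mathbb F_2^F\to\mathbb F_2^T$ announced later. It reads at most $aNT$ bits, at positions depending only on $g$. It also receives at most $dNT$ bits from a helper that knows $g$ and the files. Achievability is defined as in Definition 4, except that $F/T=\kappa$ is fixed and $T\ge1/\epsilon$.

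**Theorem 3.** *Let $\kappa>1$ be rational, $0<a\le\sigma$, and $d\ge0$. For one node with a helper, $(\sigma,a,d)$ is achievable if and only if*
$$1-d\le\Big(\frac1a+\frac{\kappa-1}\sigma\Big)^{-1}.\tag{5}$$
*The condition is necessary even if only linear functions must be served.*

Without a helper, and for $\sigma\ge\kappa$, the least reading is therefore $a=\sigma/(\sigma-\kappa+1)$. This has the form of the repair bound for minimum-storage regenerating codes [15]. Here, however, nothing is erased, and the encoder is free to store the answers to some of the jobs.

*Remark 1.* In [4], the map functions may depend on the file. Our constructions cover this case for projection jobs, with large $T$ in place of large $N$. Suppose that a file has many fields of $T$ bits, and that each IVA is an arbitrarily chosen field of its file. Collect the $i$-th bits of all fields of all files into a new file $i\in[T]$. Each job then applies the same maps to every new file. The ratio $F/T$ and the three loads are unchanged.

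*Remark 2.* Received bits are charged to $L$ and not to $c$, and our scheme for $c$ near 1 relies on this convention. If the received bits that a node uses were also charged to $c$, Theorem 2 would hold with its computation load increased by 1.

## IV. Achievability

### A. One Code for All Jobs

**Lemma 1.** *Let $f_1,\dots,f_J:\mathbb F_2^{F'}\to\mathbb F_2^{T'}$ be arbitrary functions, and let $p\in(0,1]$ be such that $pJ$ is an integer. Put $N'=\binom J{pJ}$. From blocks $x_1,\dots,x_{N'}\in\mathbb F_2^{F'}$ one can form at most $N'(1-p)/p$ parities of $T'$ bits with the following property. For each $j$, all values $f_j(x_n)$ are determined by $pN'$ of the blocks and $(1-p)N'$ of the parities. Which blocks and parities are used depends only on $J$, $p$, and $j$.*

*Proof:* Let $m=pJ$, and index the blocks by the $m$-subsets $\mathcal T$ of $[J]$. For each $(m+1)$-subset $\mathcal U$ of $[J]$, form

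$$P_{\mathcal U}=\sum_{i\in\mathcal U}f_i\big(x_{\mathcal U\setminus\{i\}}\big).$$

There are $N'(J-m)/(m+1)\le N'(1-p)/p$ parities.

For a given $j$, use the $\binom{J-1}{m-1}=pN'$ blocks with $j\in\mathcal T$ and the $\binom{J-1}m=(1-p)N'$ parities with $j\in\mathcal U$. If $j\in\mathcal T$, then $f_j(x_{\mathcal T})$ is evaluated directly. Otherwise,

$$f_j(x_{\mathcal T})=P_{\mathcal T\cup\{j\}}+\sum_{i\in\mathcal T}f_i\big(x_{(\mathcal T\cup\{j\})\setminus\{i\}}\big),$$

and the index of every block on the right contains $j$. ∎

Fix a rational $\lambda>0$ and any $F,T$ with $F\ge\lambda KT$. Set

$$p=\lambda KT/F.$$

There are finitely many jobs. List them as $g^{(1)},\dots,g^{(J)}$, repeating some if necessary so that $pJ$ is an integer.

### B. Storing Parities and Multicasting Files

Take $N=N'$, and store each file at one node. In addition, node $k$ stores the parities of Lemma 1 for the functions $g_k^{(1)},\dots,g_k^{(J)}$.

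When job $j$ arrives, all $K$ nodes need the *same* $pN$ files. These files are read once and multicast. Each node then reads $(1-p)N$ of its own parities and recovers its IVAs.

The nodes store at most $NF+KNT/p$ bits, read at most $pNF+KNT$ bits, and send $pNF$ bits. Hence the scheme achieves

$$\big(1+1/\lambda,\ \ 1+\lambda,\ \ \lambda\big).\tag{6}$$

### C. Running CDC on Coded Storage

For $t\in[K]$, let $L_t=1/t-1/K$. Let $\omega_1=1$, and let $\omega_t=1+L_t$ for $t\ge2$. Then $\omega_t\le3/2$ and $\omega_K=1$.

We first recall CDC [2], in a form that does not split IVAs. A *group* consists of $N_0=t\binom Kt$ files $w_{\mathcal S,s}$, indexed by a $t$-subset $\mathcal S\subseteq[K]$ and an element $s\in\mathcal S$. The *share* of node $k$ consists of the $tN_0/K$ files with $k\in\mathcal S$. For each $(t+1)$-subset $\mathcal U\subseteq[K]$ and $s\in\mathcal U$, node $s$ sends

$$X_{\mathcal U,s}=\sum_{k\in\mathcal U\setminus\{s\}}g_k\big(w_{\mathcal U\setminus\{k\},s}\big).$$

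Each node sends $\binom{K-1}t=L_tN_0$ messages, so the communication load is $L_t$. A node $k\notin\mathcal S$ obtains $g_k(w_{\mathcal S,s})$ from $X_{\mathcal S\cup\{k\},s}$ by subtracting

$$\sum_{i\in\mathcal S\setminus\{s\}}g_i\big(w_{(\mathcal S\cup\{k\})\setminus\{i\},s}\big),\tag{7}$$

which is a function of its share.

Node $k$ never needs the individual terms of these sums. It needs only the following list:

- its own IVA for each file in its share;
- the sum (7) for each other file, unless $t=1$, when the sum is empty;
- the messages that it sends.

This list has $\omega_tN_0$ entries of $T$ bits.

Now take $N'$ groups, so that $N=N'N_0$. Apply Lemma 1 separately at each node. The blocks are its shares in the $N'$ groups, and $f_j$ maps a share to the above list under job $j$. Thus $F'=tN_0F/K$ and $T'=\omega_tN_0T$.

Each node stores its shares and the parities. Together, the nodes store at most $KN'(F'+T'/p)$ bits and read at most $KN'(pF'+T')$ bits. Hence the scheme achieves

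$$\big(t+\omega_t/\lambda,\ \ \omega_t+t\lambda,\ \ L_t\big).\tag{8}$$

### D. Proof of the Achievability Statements

Dividing the files between schemes achieves rational convex combinations of (6) and (8). The achievable set is closed by Definition 4, so real weights and real $\lambda>0$ are also allowed.

*Theorem 1.* Choose $\lambda=c/r$. Then

$$\tau+1/\lambda=r,\qquad1+\tau\lambda=c.$$

If $\tau\ge K$, then (8) with $t=K$ proves Part 2.

Let $1\le\tau<K$. Combine (6), with weight $(K-\tau)/(K-1)$, and (8) for $t=K$, with the remaining weight. The resulting triple is $(r,c,c\Lambda)$. This proves the upper bound in (4), and the upper bound in (3) for $c\le4$.

Now let $c>4$. Extend $L_t$ and $\omega_t$ to real $t\in[1,K]$ by linear interpolation. Then (8) remains achievable, and $\omega_t-1\le L_t$.

The continuous function $t/r+\omega_t/c$ is at most 1 at $t=1$ and greater than 1 at $t=K$. Choose $t$ where it equals 1. For this $t$, the triple (8) is $(r,c,L_t)$, and

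$$t=\tau-(\omega_t-1)\frac rc=r\Big(1-\frac{\omega_t}c\Big)\ge\frac{5r}8.\tag{9}$$

Write $t=j+\theta$ with $j\in[K-1]$ and $\theta\in[0,1]$. Since $(K-t)/(K-1)\ge(1-\theta)/j$,

$$tL_t=\frac{K-t}K+\frac{\theta(1-\theta)}{j(j+1)}\le\frac32\cdot\frac{K-t}{K-1}.$$

Together with (9), this gives

$$L_t\le\frac{12}5\cdot\frac{K-t}{(K-1)r}=\frac{12}5\Lambda+\frac{12}5\cdot\frac{\omega_t-1}{c(K-1)}.$$

For $K=2$, the last term is zero. For $K\ge3$, it is at most $\frac3{10}L_t$. In both cases $L_t\le\frac{24}7\Lambda\le4\Lambda$.

*Theorem 2.* Take $\lambda=\omega_t/(\beta t)$ in (8). A node uses one message $X_{\mathcal U,s}$ for each IVA of a file outside its share.

*Theorem 3.* Apply Lemma 1, with all functions $g$ and with $p=a/\sigma$, to a fraction

$$\xi=\min\Big\{1,\Big(\frac1a+\frac{\kappa-1}\sigma\Big)^{-1}\Big\}$$

of the files, using rational approximations if needed. The node stores at most $\xi(\kappa-1+1/p)NT\le\sigma NT$ bits. It reads $\xi p(\kappa-1+1/p)NT\le aNT$ bits. The helper sends the remaining $(1-\xi)N$ IVAs. ∎

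## V. Converse

Let $W$ be the $F\times N$ matrix whose columns are the files, and take it uniformly distributed. A linear map function is a matrix $G$, and its IVAs are the columns of $GW$. All random matrices below are binary and independent of $W$.

### A. Auxiliary Lemmas

The first lemma is a form of Han's inequality [16]. It says that a fixed description of the files holds only its proportional share of information about a random linear job.

**Lemma 2.** *Let $Y$ be a function of $W$, and let $M$ be a uniform $m\times F$ matrix with $m\le F$. Then*
$$I(MW;Y\mid M)\le\frac mF\,H(Y).$$

*Proof:* Let $Q$ be a uniform invertible $F\times F$ matrix, and let $U_1,\dots,U_F$ be the rows of $QW$. Given $Q$, these rows are independent. Therefore

$$u_i\triangleq I(U_i;Y\mid U_1,\dots,U_{i-1},Q)=I(U_i;Y,U_1,\dots,U_{i-1}\mid Q).$$

The rows of $Q$ are exchangeable, so

$$u_i=I(U_{i+1};Y,U_1,\dots,U_{i-1}\mid Q)\le u_{i+1}.$$

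Since $\sum_iu_i=H(Y)$, it follows that $u_1+\dots+u_m\le(m/F)H(Y)$.

Conditioned on $M$ having rank $m'$, its row space is distributed as the span of the first $m'$ rows of $Q$. Hence $I(MW;Y\mid M)$ is an average of sums $u_1+\dots+u_{m'}$ with $m'\le m$. ∎

The information about a job is also limited by the number of bits read. The second lemma shows that the two limits combine harmonically. For $\gamma>0$, define

$$\psi_\gamma(A,S)\triangleq\Big(\frac1A+\frac\gamma S\Big)^{-1}=\min_{0\le\theta\le1}\Big\{\theta^2A+(1-\theta)^2\frac S\gamma\Big\},$$

with value 0 if $AS=0$. The second expression shows that $\psi_\gamma$ is concave and nondecreasing.

**Lemma 3.** *Let $B,\delta$ be positive integers with $B+\delta<F$, and put $\gamma=(F-B-\delta)/B$. Let $Y\in\mathbb F_2^S$ be any function of $W$, and let $G$ be a uniform $B\times F$ matrix. Let $\mathcal A(G)\subseteq[S]$ depend only on $G$, and put $A=\mathbb E|\mathcal A(G)|$. Then*
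$$I\big(GW;Y_{\mathcal A(G)}\mid G\big)\le\psi_\gamma(A,S)+2^{-\delta/2}S.\tag{10}$$

We prove Lemma 3 in Section V-C.

### B. Proof of the Converses to Theorems 1 and 3

Consider a scheme that serves all linear jobs with loads at most $r$, $c$, and $L$. Choose the job $\mathbf G=(G_1,\dots,G_K)$ as independent uniform $T\times F$ matrices. Fix $b\in[K]$, and set

$$B=bT,\qquad\delta=\lceil4\log F\rceil.$$

When $F/T$ is large enough, $B+\delta<F$.

For a $b$-subset $\mathcal B\subseteq[K]$, let $G_{\mathcal B}$ be the $B\times F$ matrix obtained by stacking the $G_k$ with $k\in\mathcal B$. Let $C_{\mathcal B}$ be the bits read by these nodes.

Given the job, $C_{\mathcal B}$ and the messages of the nodes outside $\mathcal B$ determine all the other messages, by induction over the rounds. They therefore determine $G_{\mathcal B}W$. Moreover, $G_{\mathcal B}$ has rank $B$ with probability at least $1-2^{B-F}$. Thus

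$$
\begin{aligned}
NB(1-2^{B-F})&\le H(G_{\mathcal B}W\mid\mathbf G)\\
&\le I(G_{\mathcal B}W;C_{\mathcal B}\mid\mathbf G)+\sum_{k\notin\mathcal B}\mathbb E\,l_k(\mathbf G).
\end{aligned}\tag{11}
$$

For each fixed value of the matrices outside $\mathcal B$, apply Lemma 3 with $G=G_{\mathcal B}$ and $Y=(Z_k)_{k\in\mathcal B}$. Then average over those matrices and over a uniform choice of $\mathcal B$.

On average, the nodes in $\mathcal B$ store at most $brNF/K$ bits and read at most $bcNT$ bits. The other nodes send on average at most $(K-b)LNT$ bits. Since $\psi_\gamma$ is concave and nondecreasing, dividing (11) by $NT$ gives

$$b(1-2^{bT-F})\le b\Big(\frac1c+\frac{\gamma TK}{rF}\Big)^{-1}+\frac r{FT}+(K-b)L.$$

This inequality does not involve $N$. As $F/T\to\infty$, we have $\gamma T/F\to1/b$. Hence every achievable triple satisfies

$$b-(K-b)L\le b\Big(\frac1c+\frac K{br}\Big)^{-1},\qquad b\in[K].\tag{12}$$

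For $b=K$, this reads $1/c+1/r\le1$, which proves Part 1 of Theorem 1. For $b<K$, it rearranges to

$$L\ge\frac{K-b\tau}{(K-b)\,(r/c+K/b)}.\tag{13}$$

If $\tau=1$, then $r/c=r-1$, and the choice $b=K-1$ gives the lower bound in (4).

It remains to choose $b$ for general $1\le\tau<K$. Put $\alpha=1-1/c$ and $u=\tau/K$, which both lie in $(0,1)$. Define

$$q(z)=\frac{z(1-z)}{\alpha+(1-\alpha)z},\qquad0\le z\le1.$$

For any $b\in[K-1]$ with $bu\le1$, inequality (13) and $K-b\le K-1$ give

$$L\ge\frac{\Lambda}{1-u}\,q(bu).\tag{14}$$

With $y=\alpha+(1-\alpha)z$, we have

$$q(z)=\frac{1+\alpha-y-\alpha/y}{(1-\alpha)^2}.$$

So $q$ is concave and nonnegative on $[0,1]$. Its maximum is $(1+\sqrt\alpha)^{-2}$, attained at $z^*=\sqrt\alpha/(1+\sqrt\alpha)$.

The interval $[(1-u)z^*,\,(1-u)z^*+u]$ has length $u$ and lies in $(0,1)$. It therefore contains a point $bu$ with $b$ an integer and $1\le b<1/u\le K$. Writing $bu=(1-u)z^*+uz'$ with $z'\in[0,1]$, concavity gives

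$$q(bu)\ge(1-u)\,q(z^*).$$

Substituting in (14) proves the lower bound in (3).

For Theorem 3, choose $g$ as a uniform $T\times F$ matrix. Apply Lemma 3 with $B=T$ and the same $\delta$. As in (11),

$$1-2^{T-F}\le\psi_\gamma(a,\sigma)+2^{-\delta/2}\sigma+d.$$

As $T\to\infty$ with $F=\kappa T$, we have $\gamma\to\kappa-1$, and (5) follows. ∎

### C. Proof of Lemma 3

Let $p_i=\Pr\{i\in\mathcal A(G)\}$, so that $A=\sum_ip_i$. Positions with $p_i=0$ can be deleted, because the right side of (10) is nondecreasing in $S$. Order the others so that

$$p_1\ge p_2\ge\dots\ge p_S>0.$$

We will reveal a short summary of each file that determines its IVA. A stored bit that carries information about the IVAs then becomes partly redundant. The summary is chosen so that it says almost nothing about which bits are read.

*Step 1: The summary.* Let $G_0$, $D$, and $R$ be independent uniform matrices of sizes $B\times F$, $\delta\times F$, and $B\times\delta$. Realize $G$ as

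$$G=G_0+RD.$$

Let $\Phi$ be the uniform $(B+\delta)\times F$ matrix obtained by stacking $G_0$ and $D$. For fixed $\Phi$ and $R$, the matrix $GW$ is a function of $\Phi W$.

Put $p_i(\Phi)=\Pr\{i\in\mathcal A(G)\mid\Phi\}$. We claim that

$$\mathbb E\,|p_i(\Phi)-p_i|\le2^{-\delta/2}.\tag{15}$$

Expand the indicator $\chi(G)$ of the event $i\in\mathcal A(G)$ as

$$\chi(G)=\sum_M\hat\chi(M)(-1)^{\langle M,G\rangle},\qquad\langle M,G\rangle=\operatorname{tr}(M^{\mathsf T}G),$$

where $M$ ranges over the $B\times F$ matrices. We have $\hat\chi(0)=p_i$ and $\sum_M\hat\chi(M)^2=p_i\le1$. Since $\langle M,RD\rangle=\langle MD^{\mathsf T},R\rangle$, averaging over $R$ gives

$$p_i(\Phi)=\sum_{M:\,MD^{\mathsf T}=0}\hat\chi(M)(-1)^{\langle M,G_0\rangle}.$$

For $M\ne0$, we have $\Pr\{MD^{\mathsf T}=0\}=2^{-\delta\operatorname{rank}M}\le2^{-\delta}$. Parseval's identity in $G_0$ now yields

$$\mathbb E\,(p_i(\Phi)-p_i)^2=\sum_{M\ne0}\hat\chi(M)^2\Pr\{MD^{\mathsf T}=0\}\le2^{-\delta},$$

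which implies (15).

*Step 2: A bound for each position.* For fixed values of $\Phi$ and $G$, define

$$\eta_i(\Phi)=H\big(Y_i\mid Y_{[i-1]},\Phi W\big),$$

$$\iota_i(G)=\mathbb 1\{i\in\mathcal A(G)\}\;I\big(GW;Y_i\mid Y_{\mathcal A(G)\cap[i-1]}\big).$$

Let $\eta_i$ and $\iota_i$ be their expectations. By the chain rule, for every $y\in[S]$,

$$\sum_{i\le y}\iota_i=I\big(GW;Y_{\mathcal A(G)\cap[y]}\mid G\big).\tag{16}$$

Fix $\Phi$ and $R$. Since $Y_i$ is a single bit and $GW$ is a function of $\Phi W$,

$$I\big(GW;Y_i\mid Y_{\mathcal A(G)\cap[i-1]}\big)\le1-H\big(Y_i\mid Y_{\mathcal A(G)\cap[i-1]},GW\big)\le1-\eta_i(\Phi).$$

Taking expectations, and using (15) and $0\le\eta_i(\Phi)\le1$, we obtain

$$\iota_i\le\mathbb E\big[p_i(\Phi)(1-\eta_i(\Phi))\big]\le p_i(1-\eta_i)+2^{-\delta/2}.$$

Define $x_i=\min\{\iota_i,\,p_i(1-\eta_i)\}\ge0$ and $x=\sum_ix_i$. Then

$$\eta_i+\frac{x_i}{p_i}\le1,\tag{17}$$

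and (16) with $y=S$ gives

$$I\big(GW;Y_{\mathcal A(G)}\mid G\big)\le x+2^{-\delta/2}S.\tag{18}$$

*Step 3: A bound for each prefix.* The ordering of the positions does not depend on the realization of $G$ or $\Phi$. We may therefore apply Lemma 2 to $Y_{[y]}$, once with $M=G$ and once with $M=\Phi$. With (16), this gives

$$\sum_{i\le y}x_i\le I(GW;Y_{[y]}\mid G)\le\frac BF\,H(Y_{[y]}),$$

$$\sum_{i\le y}\eta_i=H(Y_{[y]}\mid\Phi W,\Phi)\ge\frac{F-B-\delta}F\,H(Y_{[y]}).$$

Hence

$$\sum_{i\le y}\eta_i\ge\gamma\sum_{i\le y}x_i,\qquad y\in[S].\tag{19}$$

Put $p_{S+1}=0$. Multiply (19) by $p_y-p_{y+1}\ge0$ and sum over $y$ to obtain

$$\sum_ip_i\eta_i\ge\gamma\sum_ip_ix_i.\tag{20}$$

*Step 4: Combining the bounds.* Summing (17) and using (19) with $y=S$,

$$S-\gamma x\ge\sum_i\frac{x_i}{p_i}.$$

Summing (17) with weights $p_i$ and using (20),

$$A-x\ge\gamma\sum_ip_ix_i.$$

Both right sides are nonnegative. By the Cauchy–Schwarz inequality,

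$$(S-\gamma x)(A-x)\ge\gamma x^2.$$

Expanding gives $x(S+\gamma A)\le AS$, that is, $x\le\psi_\gamma(A,S)$. Together with (18), this proves (10). ∎

## VI. Conclusion

When computation is counted in bits read, the inverse relation (2) between computation and communication depends on the storage being uncoded. For many long files, coded storage of size $r$ serves every job with the least possible computation load, $r/(r-1)$, and with communication load at most $1/(r-1)$. We determined the feasible region and the zero-communication region exactly, and the remaining surface within a constant factor.

Three questions remain open: the exact constant in (3), whether the converse extends to read positions that depend on the data, and how few files and arithmetic operations suffice to approach these limits.
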